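\documentclass{article}
\usepackage{amsmath,amssymb}
\def\RR{\mathbb{R}}\def\CC{\mathbb{C}}\def\NN{\mathbb{N}}\def\QQ{\mathbb{Q}}\def\ZZ{\mathbb{Z}}\def\EE{\mathbb{E}}
\def\Fcal{\mathcal{F}}\def\Hcal{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\spec}{spec}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\newcommand{\BlackBox}{\hfill\rule{1.5ex}{1.5ex}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Spectral Kernels for Measures Built on a Single Base Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study kernels which compare two probability measures through the eigenvalues of the Gram matrix of their mixture, and ask which of them are positive definite once the base kernel $\kappa$ has been chosen. We take $\kappa$ stationary on $\RR^d$, strictly positive definite and vanishing at infinity. When $\kappa$ is not infinitely differentiable, as is the case for the Laplace kernel and all Mat\'ern kernels, we describe the whole family. Each kernel in it is a unique mixture of products, possibly continuous, of one Gaussian factor and of powers of regularized determinants which are themselves positive definite. Continuous products occur exactly when $\kappa$ is the Green function of a Markov process. We then find all negative definite trace functions for every $\kappa$, smooth or not. In particular, the Jensen--Shannon divergence given by the von Neumann entropy of Gram matrices is a squared Hilbertian distance if and only if $\kappa$ is a Green function. This holds for the Laplace kernel on the line, and fails for the Gaussian kernel and for every $\kappa$ in dimension two or more.
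\end{abstract}

\section{Introduction}
A kernel on clouds of points is most useful when it takes into account a prior similarity $\kappa$ between the points. One way to achieve this is to merge the two clouds and to measure the dispersion of the result through the spectrum of its Gram matrix. Following~\cite{KJ03}, it was shown in~\cite{CFV05} that a regularized determinant raised to the power $-\frac12$ gives a positive definite (p.d.) kernel in this way. The problem of finding the other functions of the spectrum which are positive or negative definite (n.d.) was posed in~\cite{Cut09}, where sufficient conditions were given in terms of Laplace transforms.

Both papers looked for a tractable substitute for the entropy, whose Jensen divergence is n.d.\ on histograms. The natural candidate, the von Neumann entropy of the Gram matrix, has since become a standard tool~\cite{SRP15,Bac23}, as has its Jensen--Shannon divergence~\cite{HS23}. On matrices this divergence is a squared metric~\cite{Vir21}. It is Hilbertian on qubit states~\cite{BH09,Vir21}, but not on the cone of p.d.\ matrices of size $n\geq2$~\cite{Zha26}.

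Results on all matrices do not tell what happens for the base kernel one actually uses. For a fixed $\kappa$, the measures on $n$ given points span only an $n$-dimensional space of $n\times n$ matrices, and this space is not stable under conjugation. The symmetry on which the classification of invariant random matrices rests~\cite{Pic91,OV96} is therefore missing. What is known for a fixed $\kappa$ concerns powers of one determinant, that is permanental processes~\cite{VJ97}. In particular, all such powers are p.d.\ exactly when $\kappa$ is, up to a rescaling, the Green function of a Markov process~\cite{Gri84,Bap89,EK06}.

We show in this paper that these powers account for everything as soon as $\kappa$ has finite smoothness. Let $C$ be the weighted Gram matrix of the mixture. Theorem~\ref{th:main} states that the p.d.\ functions of the spectrum of $C$ are exactly the mixtures of
\begin{equation}\label{eq:extreme}
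\exp\left(c\,(\tr C^2-1)-\int\log\frac{\det(I+\lambda C)}{1+\lambda}\,dU(\lambda)\right),
\end{equation}
where $c\geq0$ and each finite value of the measure $U$ is an exponent $\beta$ for which $\det(I+C)^{-\beta}$ is p.d. Only continuity is assumed. Theorem~\ref{th:nd} lists the n.d.\ functions of the form $\tr f(C)$, with no restriction on the smoothness of $\kappa$. As in~\cite{SRP15,Bac23,HS23}, and unlike~\cite{Cut09}, we do not center Gram matrices.

The main observation is that the increments of a rough feature map supply infinitely many orthogonal directions at each point, and that these can replace the missing symmetry. We combine it with two ideas from elsewhere. The first is the use of de Finetti's theorem to prove representations of Schoenberg type~\cite{Res85}. The second is the study of a product $h(\sigma_1)h(\sigma_2)$ as a function of $\sigma_1+\sigma_2$ and $\sigma_1\sigma_2$, which underlies Bondesson's characterization of generalized gamma convolutions~\cite{Bon92}.

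Section~\ref{sec:def} sets the definitions, and Section~\ref{sec:mult} reduces the problem to multiplicative functions. We identify these in Section~\ref{sec:rough}, treat trace functions in Section~\ref{sec:nd}, and apply the results to usual base kernels in Section~\ref{sec:explicit}.

\section{Semigroup Spectral Functions for a Given Base Kernel}\label{sec:def}
Throughout the paper, $\kappa(x-y)$ is a real, continuous and strictly p.d.\ kernel on $\RR^d$, with $\kappa(0)=1$ and $\kappa(x)\to0$ as $|x|\to\infty$. We write $\rho$ for its spectral measure, $\xi_x$ for the feature vector of $x$, and $P_x=\xi_x\otimes\xi_x$. For a finite set $S$ with Gram matrix $K$, and for $a\in\CC^S$, we set
$$C_a=\sum_{x\in S}a_xP_x .$$
The nonzero eigenvalues of $C_a$ are those of $K\diag(a)$. We identify $a$ with an atomic measure and write $|a|=\sum a_x$ when $a\geq0$. If $\mu$ is a probability measure, $\spec C_\mu$ is a probability vector.

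\begin{definition}
A spectral function is a real function $\varphi$ of finite probability vectors which is symmetric, unchanged by the addition of null entries, and continuous on each simplex. It is semigroup spectral positive definite (s.s.p.d.) for $\kappa$ if
$$(\mu,\mu')\mapsto\varphi\big(\spec C_{(\mu+\mu')/2}\big)$$
is a p.d.\ kernel on finitely supported probability measures. It is s.s.n.d.\ if this kernel is n.d.
\end{definition}

A continuous function $F$ on a real vector space is said to be of \emph{positive type} if $F(s-s')$ is a p.d.\ kernel, as in Bochner's theorem. Powers and logarithms of eigenvalues are always principal. We rely on three classical results.
\begin{itemize}
\item (Schoenberg~\cite{BCR84}) A symmetric kernel $k$ is n.d.\ if and only if $e^{-tk}$ is p.d.\ for all $t>0$.
\item (Widder, Devinatz~\cite{Wid41,Dev55}) If $F$ is continuous on an open convex subset of $\RR^n$ and $F(\frac{a+b}2)$ is p.d., then $F$ is the Laplace transform of a unique positive measure on $\RR^n$.
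\item (Landau~\cite{Wid41}) The Laplace transform of a positive measure on $\RR$ is singular at each finite end of its interval of convergence. By restriction to segments, suppose that such a transform on $\RR^n$ agrees on a nonempty open set with a function which is real analytic on a larger open convex set. Then it converges, and agrees with that function, on the larger set.
\end{itemize}

Let $\Lambda=(-1,\infty)\setminus\{0\}$. We write $\Fcal\subset C[0,1]$ for the set of functions
\begin{equation}\label{eq:thorin}
f(\sigma)=c\,\sigma(1-\sigma)+\int_\Lambda\big[\log(1+\lambda\sigma)-\sigma\log(1+\lambda)\big]\,dU(\lambda),
\end{equation}
where $c\geq0$ and $U$ is a positive measure such that
\begin{equation}\label{eq:integ}
\int_{|\lambda|\leq1/2}\lambda^2\,dU+\int_{|\lambda|>1/2}|\log(1+\lambda)|\,dU<\infty .
\end{equation}
The integrand in~\eqref{eq:thorin} is nonnegative, and~\eqref{eq:integ} says that $f(\frac12)<\infty$. By Loewner's theorem~\cite{Don74}, $\Fcal$ consists of the continuous $f$ with $f(0)=f(1)=0$ such that $-f'$ is operator monotone on $(0,1)$, and $f$ determines $(c,U)$. The function~\eqref{eq:extreme} is $e^{-\tr f(C)}$. The entropy $-\sigma\log\sigma$ corresponds to $c=0$ and $dU=\lambda^{-2}d\lambda$ on $(0,\infty)$.

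\begin{definition}
Let $W(\kappa)$ be the set of all $\beta\geq0$ such that $s\mapsto\det(I+iC_s)^{-\beta}$ is of positive type on $\RR^S$ for every finite $S$. A function $f\in\Fcal$ is admissible for $\kappa$ if $U(A)\in W(\kappa)$ for every Borel set $A$ with $U(A)<\infty$.
\end{definition}

By analytic continuation, $\beta\in W(\kappa)$ means that each function $a\mapsto\det(I+C_a)^{-\beta}$ is the Laplace transform of a nonnegative random vector. The set $W(\kappa)$ is a closed additive semigroup. It contains $\frac12$, as is seen by squaring a Gaussian vector of covariance $K$.

We call $\kappa$ a \emph{Green kernel} if the inverse of each Gram matrix has nonpositive off-diagonal entries and nonnegative row sums. By~\cite[Theorem 3.6]{EK06}, this means that $\kappa$ is the Green function of a transient Markov process. The next statement adapts that theory to stationary kernels.

\begin{proposition}\label{prop:green}
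If $\kappa$ is a Green kernel, then $W(\kappa)=[0,\infty)$, $d=1$, and $1-\kappa(x)$ is not $o(|x|)$ at the origin. Otherwise $0$ is isolated in $W(\kappa)$.
\end{proposition}
\textit{Proof.} A closed semigroup in which $0$ is not isolated is the whole half-line. Bapat's criterion~\cite{Bap89} states that $W(\kappa)=[0,\infty)$ if and only if each Gram matrix, after conjugation by a diagonal matrix of signs, has nonnegative entries and an inverse with nonpositive off-diagonal entries. Green kernels satisfy it. We now assume the criterion and prove all the other properties.

On three points it gives $|\kappa(x+y)|\geq|\kappa(x)\kappa(y)|$, hence $|\kappa(x)|\geq|\kappa(x/n)|^n$. So $\kappa$ has no zero, $\kappa>0$, and the signs can be dropped. The same inequality shows that $1-\kappa(x)=o(|x|)$ would force $\kappa=1$.

Let $T$ be a finite set not containing $0$, and let $\sum_{y\in T}w_y\xi_y$ be the projection of $\xi_0$ on the span of $(\xi_y)_{y\in T}$. The row of index $0$ in the inverse Gram matrix of $T\cup\{0\}$ is a positive multiple of $\delta_0-w$, so $w\geq0$. The number $(\kappa-\kappa*w)(z)$ is the covariance of $0$ and $z$ conditionally on $T$. It is nonnegative, since for $z\notin T\cup\{0\}$ the conditional covariance matrix is the inverse of a $2\times2$ block of an inverse Gram matrix. By iteration $\kappa*w^{*n}\leq\kappa\leq1$, so each atom of $w^{*n}$ has mass at most $1$. There are polynomially many atoms and their total mass is $|w|^n$. Hence $|w|\leq1$, which is the condition on row sums, and $\kappa$ is a Green kernel.

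Let $T$ increase to $\varepsilon\ZZ^d\setminus\{0\}$, take a pointwise limit point of the weights, and symmetrize it. Since $\kappa$ vanishes at infinity, we obtain a sub-probability $w$ with $\kappa-\kappa*w=v\delta_0$ on $\varepsilon\ZZ^d$, where $v=1-\sum w_y\kappa(y)>0$. Let $\rho_\varepsilon$ be the measure $\rho$ folded onto the cube $[-\pi/\varepsilon,\pi/\varepsilon)^d$, and let $\Psi(\omega)=1-\sum w_y\cos(\omega\cdot y)$. Then $\Psi\rho_\varepsilon$ is a positive multiple of Lebesgue measure.

The zeros of $\Psi$, if any, lie in a set $\{\omega\cdot y\in2\pi\ZZ\}$ with $y\in\varepsilon\ZZ^d\setminus\{0\}$. This set has measure $\lim\frac1n\sum_{j\leq n}\kappa(jy)=0$. So $\rho_\varepsilon$ has a density proportional to $1/\Psi$. From $\Psi(2\omega)\leq4\Psi(\omega)$ we get $\rho_\varepsilon(2A)\geq2^{d-2}\rho_\varepsilon(A)$ whenever $2A$ lies in the cube. As $\rho_\varepsilon\to\rho$ in total variation, $\rho$ satisfies the same inequality for bounded $A$. If $d\geq2$, the masses of the dyadic annuli are then nondecreasing, hence all zero. This gives $\kappa=1$, which is excluded.\BlackBox

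\section{Laplace Transforms and Multiplicative s.s.p.d.\ Functions}\label{sec:mult}
Let $\Hcal\subset C[0,1]$ be the set of functions $h(\sigma)=\EE e^{-\sigma Y}$, where $Y$ is a real random variable with $\EE e^{-Y}=1$. Each $h$ extends continuously to the strip $0\leq\re\sigma\leq1$, and is holomorphic inside. We write $\det h(C)$ for the product of $h$ over the eigenvalues of $C$, and $\varphi_h(p)=\prod h(p_i)$.

Let $\Hcal_\kappa$ be the set of $h\in\Hcal$ such that $s\mapsto\det h(iC_s)$ is of positive type on $\RR^S$ for every finite $S$. Note that $e^{-f}\in\Hcal$ for $f\in\Fcal$, because $f$ is the Laplace exponent of a convergent compensated sum of gamma and Gaussian variables.

\begin{lemma}\label{lem:tube}
Let $h\in\Hcal$, let $Y$ be a random vector in $\RR^S$, and let $T_S=\{a\in\CC^S:\re a\geq0,\ |\re a|\leq1\}$. If the identity
$$\EE e^{-a\cdot Y}=\det h(C_a)$$
holds for all real $a\in T_S$, or for all $a\in i\RR^S$, then it holds on $T_S$. In particular, $\varphi_h$ is s.s.p.d.\ for every $h\in\Hcal_\kappa$.
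\end{lemma}
\textit{Proof.} In both cases each $Y_x$ has Laplace transform $h$. As $|e^{-a\cdot Y}|\leq1+\sum e^{-Y_x}$, the left side is continuous on $T_S$ and holomorphic inside. So is the right side. Indeed the numerical range of $C_a$ on the span of the $\xi_x$ lies in the closed strip, and in the open strip when $a$ is interior. In the first case the identity theorem applies. In the second we use Schwarz reflection in the variable $u$ of $ua+is$, with $a$ real and interior. The last claim follows from Bochner's theorem, since $\EE e^{-\mu\cdot Y/2}e^{-\mu'\cdot Y/2}$ is p.d.\BlackBox

\begin{proposition}\label{prop:mix}
Every s.s.p.d.\ function can be written as $\varphi=\int\varphi_h\,d\pi(h)$, where $\pi$ is a finite positive measure carried by $\Hcal_\kappa$. No other finite positive measure on $\Hcal$ represents $\varphi$.
\end{proposition}
\textit{Proof.} Consider the disjoint union of a point $*$ and of countably many copies of $\QQ^d$. Endow it with the kernel equal to $\kappa$ on each copy, to $1$ at $(*,*)$, and to $0$ elsewhere. Its Gram matrices are limits of Gram matrices of $\kappa$, obtained by translating the copies far apart. Hence $\varphi$ is s.s.p.d.\ for this kernel too.

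For $a\geq0$ with $|a|\leq1$, supported on a fixed finite subset of the copies, let $F(a)$ be the value of $\varphi$ at the measure $a+(1-|a|)\delta_*$. By Widder's theorem, $F$ is the Laplace transform of a positive measure in the interior of this simplex. Monotone convergence along segments extends the formula to the boundary. The total mass is $F(0)=\varphi(1)$, which we may take equal to $1$, since $\varphi=0$ if it vanishes.

By uniqueness these laws are consistent. They define a sequence $Y^{(1)},Y^{(2)},\dots$ of random elements of $\RR^{\QQ^d}$, one for each copy, and this sequence is exchangeable. By de Finetti's theorem it is conditionally i.i.d. Let $L(a)$ be the conditional Laplace transform of $Y^{(1)}$, and let $L_0(t)=L(t\delta_0)$. Whenever $\sum_k|a^{(k)}|=1$,
\begin{equation}\label{eq:moments}
\EE\prod_kL(a^{(k)})=\varphi\Big(\bigcup_k\spec C_{a^{(k)}}\Big),
\end{equation}
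where the union keeps multiplicities. In particular $\EE L(\delta_x)=1$, so almost surely $L(a)$ is finite for all $|a|\leq1$.

Take $|a|\leq\frac12$, and let $\sigma_i$ be the eigenvalues of $C_a$. Expanding the square and using~\eqref{eq:moments} three times gives
$$\EE\Big[\Big(L(a)-\prod_iL_0(\sigma_i)\Big)^2L_0(1-2|a|)\Big]=0 .$$
Thus $L(a)=\det L_0(C_a)$ almost surely for all rational $a$ with $|a|\leq\frac12$. By continuity, and by analyticity along rays, this extends to all $|a|\leq1$.

Put $h(t)=L_0(t)/L_0(1)^t$. Then $h\in\Hcal$, and $\det h(C_a)$ is the conditional Laplace transform of $Y^{(1)}+\log L_0(1)$. Lemma~\ref{lem:tube} and the density of $\QQ^d$ show that $h\in\Hcal_\kappa$ almost surely. Finally~\eqref{eq:moments} gives $\varphi(p)=\EE[L_0(1)\varphi_h(p)]$, so we can take for $\pi$ the law of $h$ weighted by $L_0(1)$.

For uniqueness, let $\pi$ be any probability on $\Hcal$ which represents $\varphi$. Draw $h$ from $\pi$, then i.i.d.\ variables $X_0,X_1,\dots$ with Laplace transform $h$, and weight the joint law by $e^{-X_0}$. This does not change the law of $h$. The differences $D_j=X_j-X_0$ have joint Laplace transform $p\mapsto\varphi(p,1-|p|)$, so their law depends only on $\varphi$. They determine $h$, because $h(t)=\lim A_n(t)/A_n(1)^t$ with $A_n(t)=\frac1n\sum_{j=1}^ne^{-tD_j}$.\BlackBox

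\begin{corollary}\label{cor:mult}
Let $h_0$ be continuous and positive on $[0,1]$, with $h_0(0)=h_0(1)=1$. If $p\mapsto\prod h_0(p_i)$ is s.s.p.d., then $h_0\in\Hcal_\kappa$.
\end{corollary}
\textit{Proof.} Let $\pi$ be the representing measure and write $g=h/h_0$, so that $\int\prod g(p_i)\,d\pi=1$ for all $p$. For $s+t\leq\frac12$ we get
$$\int\big(g(s+t)-g(s)g(t)\big)^2g(1-2s-2t)\,d\pi=0 .$$
Hence almost every $g$ is an exponential on $[0,\frac12]$. The ratio of two such functions $h$ is then an exponential on $[0,1]$ by analyticity, and it equals $1$ at $1$. So $\pi$ is a point mass and $g(t)g(1-t)=1$. Taking $t=\frac12$ gives $g=1$ on $[0,\frac12]$, and therefore on $[0,1]$.\BlackBox

\section{Base Kernels of Finite Smoothness}\label{sec:rough}
We now identify $\Hcal_\kappa$. Finite smoothness is used only through the following lemma.

\begin{lemma}\label{lem:rough}
Suppose that $\kappa$ is not $C^\infty$. There is an integer $k$ with the following property. For every finite $S$, every $N$ and every $\delta>0$, there are orthonormal vectors $(e_{x,j})_{x\in S,j\leq N}$, orthogonal to all $\xi_y$ with $y\in S$, and real measures $\nu_{x,j}$ with $k+1$ atoms, such that
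$$\big\|C_{\nu_{x,j}}-(\xi_x\otimes e_{x,j}+e_{x,j}\otimes\xi_x)\big\|<\delta .$$
\end{lemma}
\textit{Proof.} Realize $\xi_x$ as $e^{i\omega\cdot x}$ in $L^2(\rho)$. Some coordinate, say $\omega_1$, has an infinite moment. Let $k\geq1$ be the least integer with $\int\omega_1^{2k}d\rho=\infty$, and let $\Delta$ be the forward difference of step $\varepsilon$ along the first basis vector $u$. Then $\|\Delta^j\xi_x\|=O(\varepsilon^j)$ for $j<k$, whereas $r_\varepsilon=\|\Delta^k\xi_x\|$ satisfies $r_\varepsilon/\varepsilon^k\to\infty$ by Fatou's lemma. The unit vectors $e_\varepsilon=\Delta^k\xi_x/r_\varepsilon$ thus tend to $0$ pointwise, hence weakly. The discrete Leibniz formula gives
$$\frac{\Delta^kP_x}{r_\varepsilon}=\frac1{r_\varepsilon}\sum_{j=0}^k\binom kj\Delta^j\xi_x\otimes\Delta^{k-j}\xi_{x+j\varepsilon u}=\xi_x\otimes e_\varepsilon+e_\varepsilon\otimes\xi_x+o(1).$$
Choose the steps for the pairs $(x,j)$ one after the other, so that each new vector is almost orthogonal to the $\xi_y$ and to the previous vectors. Then orthonormalize.\BlackBox

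For $b=(b_x)\in(\RR^N)^S$, we identify $b_x$ with $\sum_jb_{x,j}e_{x,j}$ and set
$$B_b=\sum_{x\in S}(\xi_x\otimes b_x+b_x\otimes\xi_x).$$
All operators in Lemma~\ref{lem:rough} live in a space whose dimension is bounded independently of $\delta$. The functions we apply to them are continuous and orthogonally invariant. Letting $\delta\to0$, \emph{such a function which is of positive type in $C_s$ for all supports is of positive type in $(s,b)$ when evaluated at $C_s+B_b$}. We exploit this through a standard form of Schoenberg's theorem on radial functions.

\begin{lemma}\label{lem:sch}
Let $F(s,T)$ be continuous in $s\in\RR^m$ and in the positive semidefinite $n\times n$ matrix $T$, with $F(0,0)=1$. Suppose that $(s,b)\mapsto F(s,bb^\top)$ is of positive type on $\RR^m\times\RR^{n\times N}$ for every $N$. Then $F(s,T)=\EE e^{-is\cdot Y-\tr TZ}$ for some random vector $Y$ and some random positive semidefinite matrix $Z$.
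\end{lemma}
\textit{Proof.} Let $(Y,\eta)$ be given by Bochner's theorem and put $Z_N=\eta\eta^\top/2N$. Averaging over $b=T^{1/2}g/\sqrt N$, where $g$ is a standard Gaussian matrix, we get
$$\EE e^{-is\cdot Y-\tr TZ_N}=\EE F\big(s,T^{1/2}gg^\top T^{1/2}/N\big)\longrightarrow F(s,T).$$
The laws of $(Y,Z_N)$ are tight by continuity of $F$, and any limit point will do.\BlackBox

\subsection{The case of one point}
\begin{proposition}\label{prop:thorin}
If $\kappa$ is not $C^\infty$ and $h\in\Hcal_\kappa$, then $h=e^{-f}$ with $f\in\Fcal$.
\end{proposition}
\textit{Proof.} Take $S=\{0\}$. Up to zeros, the eigenvalues of $i(sP_0+B_b)$ are the roots of $\sigma^2-is\sigma+|b|^2$. Lemmas~\ref{lem:rough} and~\ref{lem:sch} provide a real variable $Y$ and a variable $Z\geq0$ such that $G(a,t)=\EE e^{-aY-tZ}$ satisfies
\begin{equation}\label{eq:hh}
h(\sigma_1)h(\sigma_2)=G(\sigma_1+\sigma_2,\sigma_1\sigma_2)
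\end{equation}
whenever $\sigma_1+\sigma_2\in i\RR$ and $\sigma_1\sigma_2\geq0$. The case $t=0$ shows that $Y$ has Laplace transform $h$. So $G$ is holomorphic on $\Omega=\{0<\re a<1,\ \re t>0\}$ and continuous on its closure.

For $t>0$, the real parts of the roots of $\sigma^2-a\sigma+t$ have the same sign. Hence both roots lie in the open strip when $a$ does. By reflection in $a$, \eqref{eq:hh} holds for all such $(a,t)$. By holomorphy in $t$, it then holds in a neighborhood of $(\sigma,\bar\sigma)$ whenever $0<\re\sigma<\frac12$ and $\im\sigma>0$.

We next continue $h$ to $\CC\setminus\RR$. Suppose that $h$ has been continued to $\{\im\sigma\neq0,\ \re\sigma\in J\}$ for an open interval $J\supset(0,1)$, and consider
$$D=\{(\sigma_1,\sigma_2):\ \im\sigma_1>0>\im\sigma_2,\ \re\sigma_2\in J,\ (\sigma_1+\sigma_2,\sigma_1\sigma_2)\in\Omega\}.$$
The condition $\re(\sigma_1\sigma_2)>0$ is met as soon as $-\im\sigma_2$ is large. The fiber of $D$ over $\sigma_1$ is therefore nonempty exactly when $\re\sigma_1\in J'=(0,1)-J$. The fibers are convex, so $D$ is connected.

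The meromorphic function $G(\sigma_1+\sigma_2,\sigma_1\sigma_2)/h(\sigma_2)$ is independent of $\sigma_2$ on an open subset of $D$, hence on $D$. Since every fiber contains a point with $h(\sigma_2)\neq0$, it defines a holomorphic continuation of $h$ to $\{\im\sigma>0,\ \re\sigma\in J'\}$. Conjugation takes care of the lower half-plane. Starting from $J=(0,1)$, we reach $(-1,1)$, $(-1,2)$, $(-2,2)$ and so on, which exhausts $\RR$.

The function $|h(\frac a2+i\sqrt{t-a^2/4})|^2$ is now real analytic on the convex set $\{t>a^2/4\}$, and it equals $G$ where $0<a<1$. By Landau's theorem,
$$|h(\alpha+i\tau)|^2=\EE e^{-2\alpha Y-(\alpha^2+\tau^2)Z}\qquad(\alpha\in\RR,\ \tau>0).$$
So $h$ has no zero in the upper half-plane, and $|h|$ is nonincreasing in $\tau$. With $f=-\log h$, the latter property reads $\im(-f')\geq0$. As $f$ is real and analytic across $(0,1)$, Nevanlinna's representation~\cite{Don74} gives
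$$-f''(\sigma)=2c+\int_{\RR\setminus(0,1)}\frac{dU_0(u)}{(u-\sigma)^2},\qquad c\geq0,\ U_0\geq0 .$$
An atom of $U_0$ at $0$ or $1$ would make $f$ unbounded on $(0,1)$. Substitute $\lambda=-1/u$ and integrate twice, using $f(0)=f(1)=0$ and Tonelli's theorem. This yields~\eqref{eq:thorin}.\BlackBox

\subsection{The case of several points}
We now show that each part of the measure $U$ has to be p.d.\ on its own.

\begin{proposition}\label{prop:adm}
If $\kappa$ is not $C^\infty$, $f\in\Fcal$ and $e^{-f}\in\Hcal_\kappa$, then $f$ is admissible.
\end{proposition}
\textit{Proof.} Let $M(\lambda)$ be a polynomial with complex symmetric matrix coefficients, such that $M(0)=0$ and $\re M(\lambda)$ is positive semidefinite for real $\lambda$. Define
$$\Phi(M)=\exp\Big(c\tr M'(0)^2-\int\big[\tr\log(I+M(\lambda))-\lambda\mathbf 1_{|\lambda|\leq1/2}\tr M'(0)\big]dU(\lambda)\Big).$$
The eigenvalues of $I+M(\lambda)$ have real part at least $1$. By~\eqref{eq:integ} and dominated convergence, $\Phi$ is well defined and continuous in the coefficients of $M$.

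Call a finite-dimensional space $Q$ of real polynomials vanishing at $0$ \emph{good} if $q\mapsto\Phi(iC_q)$ is of positive type on $Q^S$ for every finite $S$. Here $C_q(\lambda)=\sum q_x(\lambda)P_x$. The space $\RR\lambda$ is good, because $\Phi(i\lambda C_s)$ and $\det e^{-f}(iC_s)$ differ by a character $e^{i\gamma\sum s_x}$.

Let $Q$ be good and $r\in Q$. By Lemma~\ref{lem:rough}, $(q,b)\mapsto\Phi(iC_q+irB_b)$ is of positive type. Put $t_x=|b_x|^2$. A Schur complement gives
$$\det(I+iC_q+irB_b)=\det(I+iC_q+r^2C_t),$$
and the traces of the logarithms agree as well, by continuity in $b$. Moreover $\tr B_b=\tr P_xB_b=0$ and $\tr B_b^2=2\sum t_x$. Lemma~\ref{lem:sch}, with $T=\diag(t)$, therefore gives
\begin{equation}\label{eq:square}
\Phi(iC_q+r^2C_t)\,e^{-2c\,r'(0)^2\sum t_x}=\EE e^{-i\langle q,Y\rangle-t\cdot Z},\qquad Z\geq0 .
\end{equation}
Both sides are holomorphic for $\re t>0$ and continuous for $\re t\geq0$. Taking $t$ imaginary shows that $Q+\RR r^2$ is good. Since $2\lambda^{j+1}=(\lambda+\lambda^j)^2-\lambda^2-\lambda^{2j}$, it follows that every finite set of polynomials vanishing at $0$ lies in a good space.

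Fix $R>1$ with $U(\{R\})=0$, and a real polynomial $p$. We use~\eqref{eq:square} with $q_x=s_x\lambda^2p(\lambda)$, $r=(\lambda/R)^n$ and $t=\mathbf 1$. Its right side is of positive type in $s$. Dividing by the value at $s=0$, so is
$$s\mapsto\exp\Big(-\int\tr\log\big(I+i\lambda^2p(\lambda)\,V_nC_sV_n\big)\,dU(\lambda)\Big),\qquad V_n=(I+r^2C_{\mathbf 1})^{-1/2}.$$
On the span of the $\xi_x$ the operator $C_{\mathbf 1}$ is invertible. Hence, as $n\to\infty$, $V_n\to I$ for $\lambda<R$ and $V_n\to0$ for $\lambda>R$. The integrand is bounded by a constant times $\log(1+\lambda^2|p(\lambda)|\,\|C_s\|)$, which is integrable. It follows that
$$s\mapsto\exp\Big(-\int_{\lambda<R}\tr\log\big(I+i\lambda^2p(\lambda)C_s\big)\,dU(\lambda)\Big)$$
is of positive type.

Let $A\subset(-1,R)$ be a Borel set bounded away from $0$. The measure $\lambda^2dU$ is finite on $(-1,R)$, so we can let $p$ tend to $\lambda^{-2}\mathbf 1_A$ in its $L^1$ space. As $x\mapsto\log(1+ix)$ is Lipschitz on $\RR$, the limit is $\det(I+iC_s)^{-U(A)}$. Thus $U(A)\in W(\kappa)$. Any other set of finite measure is an increasing union of such sets, with varying $R$, and $W(\kappa)$ is closed.\BlackBox

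\begin{theorem}\label{th:main}
Suppose that $\kappa$ is not $C^\infty$. A spectral function $\varphi$ is s.s.p.d.\ for $\kappa$ if and only if
$$\varphi(p)=\int_{\Fcal}\exp\Big(-\sum_if(p_i)\Big)\,d\pi(f),$$
where $\pi$ is a finite positive measure carried by the functions admissible for $\kappa$. This measure is unique among all finite positive measures on $\Fcal$. The condition is sufficient for every $\kappa$, smooth or not.
\end{theorem}
\textit{Proof.} Necessity and uniqueness follow from Propositions~\ref{prop:mix}, \ref{prop:thorin} and~\ref{prop:adm}. Conversely, $\Hcal_\kappa$ contains $(1+\lambda\sigma)^{-\beta}(1+\lambda)^{\beta\sigma}$ for all $\lambda\in\Lambda$ and $\beta\in W(\kappa)$. It also contains $e^{-c\sigma(1-\sigma)}$, since $e^{-c\tr C_s^2}$ is a Gaussian function of $s$. The corresponding functions $\varphi_h$ are s.s.p.d.\ by Lemma~\ref{lem:tube}. For admissible $f$, approximate $U$ by finite sums $\sum U(A_j)\delta_{\lambda_j}$, where the $A_j\ni\lambda_j$ are short intervals. Products, pointwise limits and mixtures preserve positive definiteness, and the claim follows.\BlackBox

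\section{Negative Definite Trace Functions}\label{sec:nd}
Adding a linear function to $f$ changes $\tr f(C_\mu)$ by a constant, so we may assume that $f(1)=0$.

\begin{theorem}\label{th:nd}
Let $f$ be continuous on $[0,1]$ with $f(0)=f(1)=0$, and let $\kappa$ have any smoothness. The function $\mu\mapsto\tr f(C_\mu)$ is s.s.n.d.\ if and only if one of the following holds:
\begin{itemize}
\item[(a)] $f(\sigma)=c\,\sigma(1-\sigma)$ with $c\geq0$;
\item[(b)] $\kappa$ is a Green kernel and $-f'$ is operator monotone on $(0,1)$.
\end{itemize}
\end{theorem}
\textit{Proof.} In both cases $tf$ is admissible for all $t>0$, so Theorem~\ref{th:main} and Schoenberg's theorem give sufficiency. Conversely, if $\tr f$ is s.s.n.d., Corollary~\ref{cor:mult} shows that $e^{-tf}\in\Hcal_\kappa$ for all $t>0$.

If $\kappa$ is not $C^\infty$, then $f\in\Fcal$ and every $tf$ is admissible. Either $U=0$, which is (a), or $W(\kappa)=[0,\infty)$, which is (b) by Proposition~\ref{prop:green}. We assume from now on that $\kappa$ is $C^\infty$, and prove (a).

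The law with Laplace transform $e^{-f}$ is infinitely divisible. By the L\'evy--Khintchine formula~\cite[Theorem 25.17]{Sat99}, $f(\sigma)=f_0(\sigma)-c\sigma^2$ on the closed strip, with $c\geq0$ and
$$f_0(\sigma)=\gamma\sigma+\int_{y\neq0}\big(1-e^{-\sigma y}-\sigma y\mathbf 1_{|y|\leq1}\big)\,d\Pi(y).$$
Here $\Pi$ integrates $y^2$ on $|y|\leq1$ and $1+e^{-y}$ on $|y|>1$. We have to show that $\Pi=0$. Within the strip,
\begin{equation}\label{eq:slow}
f_0(\sigma+\delta)-f_0(\sigma)\to0\quad\text{if $\delta\to0$ and $\sigma\delta$ stays bounded.}
\end{equation}
Indeed the difference of the integrands tends to $0$ pointwise. It is $O((|\sigma\delta|+|\delta|^2)y^2)$ for $|y|\leq1$, and at most $2(1+e^{-y})$ elsewhere.

Since $\kappa$ is not constant, there are a unit vector $e$ proportional to a directional derivative of $\xi$ at $0$, and a point $z$, such that $\langle e,\xi_z\rangle\neq0$. We have $e\perp\xi_0$, and $B=\xi_0\otimes e+e\otimes\xi_0$ is a limit of multiples of differences $P_x-P_0$. Set
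$$r_0=1-\langle\xi_0,\xi_z\rangle^2,\qquad r_1=r_0-\langle e,\xi_z\rangle^2,\qquad\text{so that }0\leq r_1<r_0 .$$
Fix $s\in(0,\frac12)$ and define
$$N(T)=2\tr f(T+sP_z)-\tr f(T)-\tr f(T+2sP_z).$$
Let $Y$ be the vector attached to $e^{-tf}$ by Lemma~\ref{lem:tube}. For real $\nu$, that lemma shows that $N(iC_\nu)$ is the limit as $t\to0$ of $t^{-1}\EE[e^{-i\nu\cdot Y}(1-e^{-sY_z})^2]$. It is therefore of positive type in $\nu$. Hence
$$N(i\alpha P_0+i\tau B)=\int e^{-i\alpha y-i\tau\eta}\,dm(y,\eta)$$
for a finite positive measure $m$ on $\RR^2$. The term $-c\sigma^2$ contributes the constant $2cs^2$ to $N$.

We compute two Ces\`aro means of this function. Let $A$ be real symmetric with simple nonzero eigenvalues $u_j$ and unit eigenvectors $v_j$. As $|\theta|\to\infty$, the matrix $i\theta A+T$ has eigenvalues $i\theta u_j+\langle Tv_j,v_j\rangle+O(1/\theta)$. Its other eigenvalues converge to those of the compression $T_0$ of $T$ to $\ker A$. When $0\leq\re T\leq I$, \eqref{eq:slow} gives
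$$\tr f_0(i\theta A+T)=\sum_jf_0\big(i\theta u_j+\langle Tv_j,v_j\rangle\big)+\tr f_0(T_0)+o(1).$$
Apply this to $T$, $T+sP_z$ and $T+2sP_z$, with $T$ purely imaginary. The $j$-th term contributes to $N$ an expression of the form
$$2f_0(\sigma+w)-f_0(\sigma)-f_0(\sigma+2w)=\int e^{-\sigma y}(1-e^{-wy})^2d\Pi(y),$$
where $\sigma=i\theta u_j+\langle Tv_j,v_j\rangle$. Its mean in $\theta$ is zero because $\Pi$ has no atom at $0$. So only the compressions matter. We write $D(w)=\int(1-e^{-wy})^2d\Pi(y)$.

With $A=B$ and $T=0$, the compression of $P_z$ has the single eigenvalue $r_1$, up to zeros. The mean in $\tau$ at $\alpha=0$ is thus
$$m(\{\eta=0\})=2cs^2+D(sr_1).$$
With $A=P_0$ and $T=i\tau B$, the compression of $B$ vanishes and that of $P_z$ has eigenvalue $r_0$. The mean in $\alpha$ is thus
$$\int_{\{y=0\}}e^{-i\tau\eta}\,dm=2cs^2+D(sr_0)\qquad\text{for every }\tau .$$
This says that $m$ has an atom of mass $2cs^2+D(sr_0)$ at the origin. Consequently $D(sr_1)\geq D(sr_0)$. But $D$ is strictly increasing unless $\Pi=0$.\BlackBox

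\section{Explicit Formulas for Usual Base Kernels}\label{sec:explicit}
\subsection{Products of determinants}
\begin{corollary}\label{cor:dicho}
Suppose that $\kappa$ is not $C^\infty$. If $\kappa$ is a Green kernel, the s.s.p.d.\ functions are all the mixtures of $e^{-\tr f(C)}$ with $f\in\Fcal$. Otherwise they are the mixtures of the convergent countable products
\begin{equation}\label{eq:prod}
e^{c(\tr C^2-1)}\prod_j\left(\frac{\det(I+\lambda_jC)}{1+\lambda_j}\right)^{-\beta_j},\qquad c\geq0,\ \lambda_j\in\Lambda,\ \beta_j\in W(\kappa).
\end{equation}
\end{corollary}
\textit{Proof.} We use Theorem~\ref{th:main} and Proposition~\ref{prop:green}. In the second case, the measure $U$ of an admissible function takes no small positive value, so it is purely atomic.\BlackBox

For product kernels the set $W(\kappa)$ is as small as it can be. A single base kernel is then enough to test positive definiteness for all of them.

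\begin{corollary}\label{cor:prod}
Let $\kappa(x,y)=\kappa_1(x)\kappa_2(y)$, where both factors satisfy the assumptions of Section~\ref{sec:def} and $\kappa_1$ is not $C^\infty$. An example is $e^{-\|x\|_1}$ for $d\geq2$. Then $W(\kappa)=\{0,\frac12,1,\frac32,\dots\}$. A function which is s.s.p.d.\ for $\kappa$ is s.s.p.d.\ for every kernel with unit diagonal, on any set.
\end{corollary}
\textit{Proof.} Let $\beta\in W(\kappa)$. Choose distinct points $y_1,\dots,y_n$ with all $\kappa_2(y_j-y_l)\neq0$, and let $P'_j$ be their projections in the feature space of $\kappa_2$. Apply Lemma~\ref{lem:rough} to $\kappa_1$ with $S=\{0\}$, and multiply the resulting measures by $\delta_{y_j}$. With a Schur complement, we find that
$$(b_1,\dots,b_n)\mapsto\det\Big(I+i\sum_jB_{b_j}\otimes P'_j\Big)^{-\beta}=\det\Big(I+\sum_{j,l}\langle b_j,b_l\rangle P'_jP'_l\Big)^{-\beta}$$
is of positive type on $(\RR^N)^n$ for all $N$.

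By the choice of the points, $T\mapsto\sum T_{jl}P'_jP'_l$ is a linear isomorphism between two spaces of symmetric $n\times n$ matrices. Lemma~\ref{lem:sch} then shows that $\det^{-\beta}$ is the Laplace transform of a positive measure on an open set of p.d.\ matrices. By Landau's theorem the same holds on the whole cone. Gindikin's theorem~\cite[Theorem VII.3.1]{FK94} states that this happens only if $2\beta$ is an integer or $2\beta\geq n-1$. As $n$ is arbitrary, $2\beta$ is an integer. The last claim holds because the sufficiency part of Theorem~\ref{th:main}, for half-integer exponents, uses only squares of Gaussian vectors.\BlackBox

\subsection{Entropies of Gram matrices}
Let $H(\mu)=-\tr C_\mu\log C_\mu$, and let
$$J(\mu,\mu')=H\Big(\frac{\mu+\mu'}2\Big)-\frac{H(\mu)+H(\mu')}2$$
be the divergence of~\cite{HS23}.

\begin{corollary}
The distance $\sqrt J$ is Hilbertian if and only if $\kappa$ is a Green kernel. The same holds for the Tsallis entropies of order $p\in(0,2)$, while orders $p>2$ are never Hilbertian. If $\kappa$ is neither $C^\infty$ nor a Green kernel, then $e^{-tJ}$ is not p.d.\ for any $t>0$.
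\end{corollary}
\textit{Proof.} The distance $\sqrt J$ is Hilbertian exactly when $H$ is s.s.n.d. The function $(\sigma^p-\sigma)/(1-p)$ belongs to $\Fcal$ for $0<p<2$, with $dU$ proportional to $\lambda^{-1-p}d\lambda$ on $(0,\infty)$, and it does not belong to $\Fcal$ for $p>2$. So Theorem~\ref{th:nd} gives the first two claims. Finally, $e^{-tJ}$ is p.d.\ if and only if $e^{-tH}$ is s.s.p.d. The measure $t\lambda^{-2}d\lambda$ is diffuse, so this is excluded by Corollary~\ref{cor:dicho} and the uniqueness in Theorem~\ref{th:main}.\BlackBox

Consider the Mat\'ern kernel of order $\nu$, whose spectral density is proportional to $(1+|\omega|^2)^{-\nu-d/2}$. For $d=1$ and $\nu\leq\frac12$, it is the Green function of a subordinate of killed Brownian motion. In all other cases Proposition~\ref{prop:green} shows that it is not a Green kernel. Table~\ref{tab} collects the resulting answers.

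\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l||l|c|}
\hline
Base kernel & s.s.p.d.\ functions: mixtures of & $\sqrt J$ Hilbertian\\ \hline
Mat\'ern, $d=1$, $\nu\leq\frac12$ & $e^{-\tr f(C)}$, $f\in\Fcal$ & yes\\
Any other Mat\'ern & \eqref{eq:prod} & no\\
$e^{-\|x\|_1}$, $d\geq2$ & \eqref{eq:prod} with $2\beta_j\in\NN$ & no\\
Gaussian & not determined here & no\\ \hline
\end{tabular}
\caption{Consequences of Theorems~\ref{th:main} and~\ref{th:nd} for usual base kernels.}\label{tab}
\end{center}
\end{table}

We close with the limits of these results. The necessity part of Theorem~\ref{th:main} is not proved for infinitely differentiable kernels, for which our only complete result is Theorem~\ref{th:nd}. We have computed the set $W(\kappa)$ only for Green kernels and for the products of Corollary~\ref{cor:prod}. Finally, centering couples distant parts of a cloud, so the centered Gram matrices of~\cite{Cut09} would require a replacement for Proposition~\ref{prop:mix}.

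\end{document}
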